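# Boosted Nearest Neighbors with Balanced Neighborhoods Compete with Kernel Machines at a Polynomial, Dimension-Free Rate

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Boosting the k-NN rule was proposed as a light alternative to support vector machines on high-dimensional descriptors. Its convergence rates rest on a weak learning assumption, and they do not say when it can rival a kernel machine. We show that it always can, at polynomial cost, once hubs are removed from the neighbor lists.

We add label-free offsets to squared distances so that all training examples are retrieved equally often. We then run Newton nearest neighbors boosting on a subsample of prototypes, with several values of k. For every normalized positive semidefinite kernel, every distribution and every $R\ge1$, the clipped output has expected logistic risk at most $\tilde O(R\,m^{-1/12})$ above that of the best kernel machine of norm $R$, where $m$ is the sample size. Neither the dimension nor a weak learning assumption is involved. Under a margin $\gamma$, a vote of such rules has expected error $\tilde O(\gamma^{-10}/m)$. Without offsets, the first bound holds with one extra term that measures hubness. Such a term is needed: with ordinary lists, a problem of margin $1/10$ can require a sample exponential in the dimension.

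## 1. INTRODUCTION

Kernel machines and nearest neighbors (NN) come with very different guarantees. The sample size needed by the former depends on a norm or a margin. Rates for the latter deteriorate with some notion of dimension, either explicit or contained in a smoothness condition [1, 2, 3].

Leveraged k-NN [4, 5, 6] aims to close this gap. It keeps the neighbor lists and learns the vote of each prototype by boosting. Bel Haj Ali et al. [5] do so with Newton steps, in an algorithm called N³. They report accuracies close to those of a linear support vector machine in thousands of dimensions. They identify the curse of dimensionality and *hubs*, the prototypes that occur in too many lists [7], as threats, and respond by splitting the descriptors. Their convergence theorem assumes that a useful prototype exists at every iteration. This leaves a basic question open. Can a sum of votes over neighbor lists learn whatever a kernel machine learns, from polynomially many examples, for every distribution and in every dimension?

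The closest earlier results do not settle it. When the *numerical* similarities to random prototypes may be used as features, kernel margins are preserved [8, 9]. A list only records that a similarity exceeds a threshold, and that threshold varies with the query. Boosting from distance comparisons has been analyzed under an assumption that the comparisons are informative [10]. The approximation rates of [11] for linear readouts of top-k codes depend on the dimension.

Equalizing degrees is also a known idea. It underlies b-matching graphs [12, 13], capacity-constrained transport [14] and Sinkhorn normalization for retrieval [15]. Doubly stochastic scaling provably cancels heteroskedastic noise [16]. We know of no earlier distribution-free polynomial learning guarantee for the resulting hard lists.

We make three contributions.

(i) We prove that balanced lists contain a weak classifier whenever a kernel machine of bounded norm correlates with the residuals (Theorem 1). The weak learning assumption of N³ then holds until its loss is close to that of the kernel machine (Lemma 2, Theorem 2).

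(ii) We derive polynomial, dimension-free rates for all distributions and all normalized kernels (Theorems 3 and 4). For ordinary lists, the additional excess risk is bounded by a power of a hubness index.

(iii) We show that neither balancing nor leveraging can simply be dropped (Theorems 5 and 6, Table 1).

| | ordinary lists | balanced lists |
|---|---|---|
| plain vote | at least $e^{\Omega(d)}$ | at least $e^{\Omega(1/\gamma^2)}$ |
| boosted vote | at least $e^{\Omega(d)}$ | at most $\tilde O(\gamma^{-10})$ |

**Table 1.** Worst-case sample size for error $0.05$ under margin $\gamma$. The left column is for $\gamma=1/10$ in dimension $d$. In the right column the dimension is unrestricted. The notation $\tilde O$ hides logarithms.

Our rule uses several values of k, and its offsets solve linear programs. Its exponents are worse than those of the kernel machine itself, and we do not claim that they are optimal.

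Section 2 fixes notation and Section 3 defines the lists. Section 4 gives the algorithm and the key inequality. Sections 5 and 6 establish algorithmic and statistical properties. Section 7 contains the lower bounds, and Section 8 concludes.

## 2. PROBLEM STATEMENT

The sample $S=\{(x_i,y_i),\ i=1,\dots,m\}$ is drawn i.i.d. from an arbitrary distribution, with $y_i\in\{-1,+1\}$. In a one-versus-rest scheme, our bounds apply to each class and the same lists serve all classes. We write $\operatorname{avg}_i$ for $\frac1m\sum_{i=1}^m$, and $t_+=\max\{t,0\}$.

Observations are compared by a *normalized kernel* $\kappa(x,x')=\langle\phi(x),\phi(x')\rangle$, where $\phi$ is a measurable map to the unit sphere of a separable Hilbert space. The nearest neighbors of $x$ are the examples of largest $\kappa(x,\cdot)$. For L2-normalized descriptors, $\phi$ may be the identity.

We use the logistic loss $F(t)=\ln(1+e^{-t})$, which is criterion A of [5]. It is convex and 1-Lipschitz, and $F''\le1/4$. The true and empirical risks of a real-valued classifier $H$ are

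$$\varepsilon(H)=\mathbb E\,F(yH(x)),\qquad \varepsilon_S(H)=\operatorname{avg}_iF(y_iH(x_i)).$$

A *kernel machine of norm $R$* is a function $\langle v,\phi(\cdot)\rangle$ with $\|v\|\le R$. We denote by $\varepsilon^*_R$ the infimum of their risks. A distribution has *margin* $\gamma$ if $y\langle v,\phi(x)\rangle\ge\gamma$ almost surely for some unit vector $v$. In that case $\varepsilon_R^*\le e^{-\gamma R}$.

Ties are broken at random. Fix any $\sigma\in(0,1/L]$, where $L\ge2$ is an integer parameter, and set

$$s_{ij}=(1-\sigma)\kappa(x_i,x_j)+\sigma\xi_{ij}\in[-1,1].$$

Here $\xi$ is symmetric, with independent uniform entries on $[-1,1]$ for $i\le j$. A new query $x$ gets scores $s_j(x)$ by the same formula, with fresh uniform variables. The training example $x_i$ uses $s_j(x_i)=s_{ij}$. Our upper bounds do not depend on $\sigma$, which may be arbitrarily small.

The *prototypes* form a uniformly random set $J$ of $N=L^4$ training indices, independent of everything else. We assume $m\ge2L^5$. For $l=1,\dots,L$, let $\rho_l=l/L$ and $k_l=\rho_lN$.

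Given *offsets* $\psi_l\in\mathbb R^m$, we write $j\to_lx$ when $j$ is among the $k_l$ prototypes with the largest $s_j(x)-\psi_{lj}$. Any remaining tie is broken by index. The leveraged rule is

$$H(x)=\sum_{l=1}^L\ \sum_{j\to_lx}\alpha_{lj}.\tag{1}$$

With one level and null offsets, this is the rule of [4, 5], the label of each prototype being absorbed in its coefficient.

## 3. ORDINARY AND BALANCED NEIGHBORHOODS

*Ordinary* lists use $\psi_l=0$. *Balanced* lists use, for $l<L$, the minimizer of least Euclidean norm of

$$\Psi_l(\psi)=\operatorname{avg}_{i,j}\,(s_{ij}-\psi_i-\psi_j)_++2\rho_l\operatorname{avg}_i\psi_i,\tag{2}$$

and $\psi_L\equiv-1/2$. Minimizing (2) is a linear program that does not involve the labels.

We analyze both choices through lists over the whole sample, in which ties may be shared fractionally. These are matrices $A_l\in[0,1]^{m\times m}$, with thresholds $\theta_{li}$, such that:

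- **(P1)** every row of $A_l$ has average $\rho_l$;
- **(P2)** $A_l(i,j)=1$ if $s_{ij}-\psi_{lj}>\theta_{li}$, and $A_l(i,j)=0$ if $s_{ij}-\psi_{lj}<\theta_{li}$;
- **(P3)** at most $2m$ pairs $(i,j)$ are *tight*, meaning that $s_{ij}-\psi_{lj}=\theta_{li}$.

For ordinary lists, let $\theta_{li}$ be the $\lceil\rho_lm\rceil$-th largest entry of row $i$ of $s$. Almost surely each row has exactly one tight entry, and (P1) determines its value.

The column average $q_{lj}=\operatorname{avg}_iA_l(i,j)$ is the relative size of the inverse neighborhood of $j$. We define the *hubness* of the lists as

$$h=\frac1L\sum_{l=1}^L\operatorname{avg}_j|q_{lj}-\rho_l|.\tag{3}$$

For balanced lists, the matrices come from the duality behind fractional b-matching [12, 14].

**Lemma 1.** *Balanced offsets exist and satisfy $|\psi_{lj}|\le3/2$. Almost surely, (P1)–(P3) hold with $\theta_l=\psi_l$ and with symmetric matrices $A_l$. In particular, $h=0$.*

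**Proof:** For $l=L$, take $A_L\equiv1$. Fix $l<L$, drop this index, and put $u_{ij}=s_{ij}-\psi_i-\psi_j$. Up to an additive constant, $\Psi$ is the average of

$$(u_{ij})_+-\rho u_{ij}\ \ge\ \min\{\rho,1-\rho\}\,|u_{ij}|.$$

The diagonal terms make $\Psi$ coercive, so it has a minimizer.

At a minimizer, zero is a subgradient. Hence there is $B\in[0,1]^{m\times m}$, equal to 1 where $u>0$ and to 0 where $u<0$, such that $\operatorname{avg}_j(B_{ij}+B_{ji})=2\rho$ for all $i$. Since $u$ is symmetric, $A=(B+B^\top)/2$ satisfies (P1) and (P2).

Any $m+1$ of the linear forms $\psi\mapsto\psi_i+\psi_j$, $i\le j$, are linearly dependent. If they were all tight, the corresponding $s_{ij}$ would satisfy a fixed nontrivial linear relation, which has probability zero. This proves (P3).

Let $\psi_a$ and $\psi_b$ be the largest and smallest offsets. Row $a$ of $A$ has a positive entry, and row $b$ has an entry below 1. By (P2),

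$$-1\le\psi_a+\psi_b\le1.\tag{4}$$

Suppose that $\psi_a-\psi_b>2$. Then $u_{bj}>u_{aj}$ for all $j$, so row $b$ of $A$ dominates row $a$. By (P1) the two rows are equal, and symmetry gives $A(a,a)=A(b,b)$. If this value is positive, then $u_{aa}\ge0$ and $\psi_a\le1/2$. If it is zero, then $u_{bb}\le0$ and $\psi_b\ge-1/2$. In both cases (4) yields $\psi_a-\psi_b\le2$, a contradiction. Therefore $\psi_a-\psi_b\le2$, and (4) gives the bound $3/2$. ∎

## 4. BN³: BALANCED NEWTON NEAREST NEIGHBORS

### 4.1. Algorithm

The algorithm keeps the weights and the Newton step of N³. Its oracle picks the largest step, as in the experiments of [5]. Only the neighborhoods change.

> **Algorithm 1:** BN³$(S,L)$
>
> 1. Compute the balanced offsets and draw $J$. Set $\alpha=0$ and $n_{lj}=|\{i:j\to_lx_i\}|$.
> 2. Repeat:
>    - let $w_i=1/(1+e^{y_iH(x_i)})$ for all $i$;
>    - for all pairs with $n_{lj}>0$, let $\delta_{lj}=\dfrac4{n_{lj}}\displaystyle\sum_{i:\,j\to_lx_i}w_iy_i$;
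>    - pick a pair maximizing $|\delta_{lj}|$ and set $\alpha_{lj}\leftarrow\alpha_{lj}+\delta_{lj}$.
>
>    Stop when the sizes $n_{lj}$ of the picked pairs add up to at least $mL^6$.
> 3. Output $H$ as in (1), and its clipped version $\bar H=\max\{-\ln L,\min\{H,\ln L\}\}$.

The *ordinary version* of Algorithm 1 uses null offsets instead. Both versions store only the $N$ prototypes, with their offsets and coefficients. Clipping does not change the predicted class.

### 4.2. The key inequality

For $g\in[-1,1]^m$, define

$$e_l(g)=\operatorname{avg}_j\big|\operatorname{avg}_i\,g_iA_l(i,j)\big|,\qquad e(g)=\sum_{l=1}^Le_l(g).$$

When $g_i=w_iy_i$, the quantity $e_l(g)$ is the average edge of an inverse neighborhood at level $l$. The best edge of a kernel machine of norm 1 is $\|\operatorname{avg}_ig_i\phi(x_i)\|$. The next theorem compares the two.

**Theorem 1.** *For ordinary or balanced lists, almost surely, every $g\in[-1,1]^m$ satisfies*

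$$\big\|\operatorname{avg}_ig_i\phi(x_i)\big\|^2\le\frac4L+6\sqrt h+6\,e(g).\tag{5}$$

**Proof:** The left side equals $\operatorname{avg}_{i,j}g_ig_j\kappa(x_i,x_j)$, and $|\kappa(x_i,x_j)-s_{ij}|\le2/L$. It therefore suffices to prove

$$\operatorname{avg}_{i,j}g_ig_js_{ij}\le2/L+6\sqrt h+6e(g).\tag{6}$$

*Balanced lists.* Add a level $l=0$, with $A_0\equiv0$ and $\psi_0\equiv1/2$. It also satisfies (P1) and (P2). Put

$$u_l(i,j)=s_{ij}-\psi_{li}-\psi_{lj},\qquad D_l=A_l-A_{l-1}.$$

The lists need not be nested, so $D_l$ may have entries of both signs. However, (P2) gives $u_lD_l\ge0\ge u_{l-1}D_l$ entry by entry. Thus

$$0\le u_lD_l\le(u_l-u_{l-1})D_l.$$

All rows and columns of $D_l$ have average $1/L$. The right side consequently has average $\frac2L\operatorname{avg}_i(\psi_{l-1,i}-\psi_{li})$. These averages telescope, so the nonnegative matrix $E=\sum_{l=1}^Lu_lD_l$ (entrywise products) has average at most $2/L$.

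Since $\sum_lD_l\equiv1$, we have

$$s_{ij}=E_{ij}+\sum_{l=1}^L(\psi_{li}+\psi_{lj})D_l(i,j).\tag{7}$$

Multiply by $g_ig_j$ and average. Because $D_l$ is symmetric, the terms in $\psi_{li}$ and in $\psi_{lj}$ contribute equally. By Lemma 1,

$$\operatorname{avg}_{i,j}g_ig_js_{ij}\le\frac2L+2\sum_l\operatorname{avg}_j\Big[\psi_{lj}\,g_j\operatorname{avg}_ig_iD_l(i,j)\Big]\le\frac2L+3\sum_l\big(e_l(g)+e_{l-1}(g)\big).$$

As $e_0=0$, this proves (6).

*Ordinary lists.* Define

$$\Delta_{lj}=\operatorname{avg}_i\big(A_l(j,i)-A_l(i,j)\big)(s_{ij}-\theta_{lj}).$$

When we average over $j$, the terms in $s$ cancel by symmetry. Hence

$$\operatorname{avg}_j\Delta_{lj}=\operatorname{avg}_j\theta_{lj}(q_{lj}-\rho_l)\le\operatorname{avg}_j|q_{lj}-\rho_l|.\tag{8}$$

Fix $j$. Write $Q_l(i)=A_l(i,j)$, and set $Q_l\equiv1$ for $l>L$. For $t\in[-1,1]$, let $I_t(i)=1\{s_{ij}>t\}$ and $p_t=\operatorname{avg}_iI_t(i)$. By (P2), every term of $\Delta_{lj}$ is nonnegative. Keeping those with $s_{ij}>\theta_{lj}$ gives

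$$\int_{\theta_{lj}}^1\operatorname{avg}_i\,I_t(i)(1-Q_l(i))\,dt\le\Delta_{lj}.\tag{9}$$

Fix an integer $r\ge1$ and let $W_t=\{\lfloor Lp_t\rfloor+1,\dots,\lfloor Lp_t\rfloor+r\}$. If $l\in W_t$ and $l\le L$, then $p_t<\rho_l\le p_t+r/L$. It follows that $\theta_{lj}\le t$, and that

$$\begin{aligned}\operatorname{avg}_i|I_t-Q_l|&=2\operatorname{avg}_iI_t(1-Q_l)+q_{lj}-p_t\\&\le2\operatorname{avg}_iI_t(1-Q_l)+|q_{lj}-\rho_l|+r/L.\end{aligned}$$

If $l\in W_t$ and $l>L$, then $\operatorname{avg}_i|I_t-Q_l|=1-p_t\le r/L$.

We now approximate $s_{ij}=-1+\int_{-1}^1I_t(i)\,dt$ by

$$\hat s_{ij}=-1+\int_{-1}^1\frac1r\sum_{l\in W_t}Q_l(i)\,dt.$$

By (9),

$$\operatorname{avg}_i|s_{ij}-\hat s_{ij}|\le\frac2r\sum_{l=1}^L\big(\Delta_{lj}+|q_{lj}-\rho_l|\big)+\frac{2r}L.$$

By (8), the average of this bound over $j$ is at most $4Lh/r+2r/L$. For $r=\lfloor L\sqrt h\rfloor+1$, that is at most $6\sqrt h+2/L$.

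Finally, $Q_L\equiv1$, so $i\mapsto\hat s_{ij}$ is a combination of $Q_1,\dots,Q_L$ whose coefficients have total absolute value at most 3. Thus $\operatorname{avg}_{i,j}g_ig_j\hat s_{ij}\le3e(g)$, and (6) follows. ∎

**Comments on Theorem 1:** In (7), $\psi_{li}$ is the threshold of the query, which a coefficient attached to prototype $j$ cannot know. Balancing makes the lists symmetric, so this threshold can be moved to the prototype's side. The move is valid only in a quadratic form. Positive semidefiniteness of the kernel is what makes a quadratic form sufficient.

## 5. ALGORITHMIC PROPERTIES OF BN³

We first show that every kernel machine is close, on the sample, to a rule (1) with moderate coefficients.

**Lemma 2.** *Fix $S$ and $\xi$ outside the null set of Section 3, and let $f$ be a kernel machine of norm $R>0$. For each $J$ there is a rule $H^*$ of the form (1), with $\sum_{l,j}|\alpha^*_{lj}|\le2RL^{3/2}$, such that*

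$$\mathbb E_J\operatorname{avg}_i|H^*(x_i)-f(x_i)|\le6R/\sqrt L+3Rh^{1/4}.$$

**Proof:** Put $M=2R\sqrt L$. Concavity gives $\sqrt{4/L+6e}\le2/\sqrt L+\frac32e\sqrt L$. Theorem 1 therefore implies, for every $g\in[-1,1]^m$,

$$\operatorname{avg}_ig_if(x_i)-Me(g)\le2R/\sqrt L+3Rh^{1/4}.$$

For $c\in[-M,M]^{L\times m}$, let $G_c(i)=\sum_l\operatorname{avg}_jc_{lj}A_l(i,j)$. The left side above equals $\min_c\operatorname{avg}_ig_i(f(x_i)-G_c(i))$. By the minimax theorem, some $c$, chosen independently of $J$, satisfies

$$\operatorname{avg}_i|f(x_i)-G_c(i)|\le2R/\sqrt L+3Rh^{1/4}.\tag{10}$$

Set $\alpha^*_{lj}=c_{lj}/N$ for $j\in J$. These coefficients have total absolute value at most $LM=2RL^{3/2}$.

Fix $i$ and $l$. For $j\in J$, put $z_j=1\{j\to_lx_i\}-A_l(i,j)$, and let $t_i$ be the number of tight pairs $(i,j)$ with $j\in J$. Both terms of $z_j$ are obtained by thresholding the same scores. Hence the $z_j$ cannot take both signs on non-tight pairs, and

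$$\sum_{j\in J}|z_j|\le\Big|\sum_{j\in J}z_j\Big|+2t_i=\Big|k_l-\sum_{j\in J}A_l(i,j)\Big|+2t_i.$$

By (P1), the last sum has mean $k_l$. Its variance is at most $N/4$, as $J$ is drawn without replacement. By (P3), $\mathbb E_J\operatorname{avg}_it_i\le2N/m$. The variance bound for sampling without replacement also gives

$$\mathbb E_J\Big|\frac1N\sum_{j\in J}c_{lj}A_l(i,j)-\operatorname{avg}_jc_{lj}A_l(i,j)\Big|\le\frac M{\sqrt N}.$$

Summing over the levels, and using $N=L^4$ and $m\ge2L^5$, we obtain

$$\mathbb E_J\operatorname{avg}_i|H^*(x_i)-G_c(i)|\le LM\Big(\frac3{2\sqrt N}+\frac4m\Big)\le\frac{4R}{\sqrt L}.$$

Adding (10) completes the proof. ∎

The Newton steps catch up with any such rule. We use the potential argument of DeVore and Temlyakov [17], a form of which was applied to AdaBoost in [18]. Here each coordinate is weighted by the size of its inverse neighborhood.

**Theorem 2.** *Let $H^*$ be a rule (1) with $\sum|\alpha^*_{lj}|\le\Lambda$, where $\Lambda>0$. Let $H_t$ be the rule after $t$ iterations of either version of Algorithm 1, and put $a_t=\varepsilon_S(H_t)-\varepsilon_S(H^*)$. Denote by $\delta_t$ and $n_t$ the next step and the size of its inverse neighborhood. Whenever $a_t>0$,*

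$$|\delta_t|\ge4a_t^3/\Lambda.\tag{11}$$

*Moreover, for every $a>0$, we have $a_T\le a$ as soon as*

$$\sum_{t<T}n_t\ge\frac{m\Lambda^2}{10a^5}.\tag{12}$$

**Proof:** Put $\nu_t=n_t/m$. The derivative of $\varepsilon_S$ in $\alpha_{lj}$ is $-n_{lj}\delta_{lj}/(4m)$, and it is zero when $n_{lj}=0$. Since $F''\le1/4$,

$$a_{t+1}\le a_t-\nu_t\delta_t^2/8.\tag{13}$$

Let $b_t=\Lambda+\sum_{t'<t}\nu_{t'}|\delta_{t'}|$. This number bounds $\sum_{l,j}(n_{lj}/m)|\alpha^*_{lj}-\alpha_{lj}|$ after $t$ iterations. Convexity and the choice of the oracle then give

$$a_t\le|\delta_t|\,b_t/4.\tag{14}$$

Set $z=\nu_t|\delta_t|/b_t$. Then $b_{t+1}\le b_te^{z}$. If $a_t>0$, inequalities (13) and (14) give $a_{t+1}\le a_te^{-z/2}$. So $a_t^2b_t$ does not increase while $a_t$ stays positive. Since $a_0\le\ln2<1$, we get $b_t\le\Lambda/a_t^2$, and (14) yields (11).

Substituting (11) in (13) gives $a_{t+1}\le a_t-2\nu_ta_t^6/\Lambda^2$. While $a_{t+1}>0$, convexity of $a\mapsto a^{-5}$ gives

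$$a_{t+1}^{-5}\ge a_t^{-5}+10\nu_t/\Lambda^2.$$

Summing over $t<T$ proves the second claim. ∎

**Remark:** The weak learning assumption of [5] has two parts. In the chosen inverse neighborhood, the mean weight $\bar w$ must be bounded away from 0, and the weighted fraction $p$ of positive labels must be bounded away from $1/2$. Now $|\delta_t|=4\bar w\,|2p-1|$, and both $\bar w$ and $|2p-1|$ are at most 1. By (11), each is at least $a_t^3/\Lambda$. Both parts therefore hold, with explicit constants, until the loss approaches that of the rule in Lemma 2.

## 6. STATISTICAL PROPERTIES OF BN³

### 6.1. Arbitrary distributions

We can now state the main result. Risks include the random tie-breaking of the query.

**Theorem 3.** *Let $L\ge2$ and $m\ge2L^5$. For every normalized kernel, every distribution and every $R\ge1$, both versions of Algorithm 1 satisfy*

$$\mathbb E\,\varepsilon(\bar H)\le\varepsilon_R^*+\frac{9R}{\sqrt L}+3R\,\mathbb E\big[h^{1/4}\big]+8\ln(1+L)\sqrt{\frac{L^5\ln m}m}.\tag{15}$$

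*For balanced lists, $h=0$. If moreover $L=\lfloor(m/\ln^3m)^{1/6}\rfloor\ge2$, then simultaneously for all $R\ge1$,*

$$\mathbb E\,\varepsilon(\bar H)\le\varepsilon^*_R+15R\Big(\frac{\ln^3m}m\Big)^{1/12}.\tag{16}$$

**Proof:** Fix a kernel machine $f$ of norm $R$. Apply Theorem 2 to the rule of Lemma 2, with $\Lambda=2RL^{3/2}$. When the algorithm stops, the gap is at most $(0.4R^2/L^3)^{1/5}\le R/\sqrt L$. Since $F$ is 1-Lipschitz,

$$\mathbb E\,\varepsilon_S(H)\le\varepsilon(f)+7R/\sqrt L+3R\,\mathbb E[h^{1/4}].$$

Clipping increases each loss by at most $F(\ln L)\le1/L$. In particular, $\varepsilon_S(\bar H)\le\ln2+1/2$.

Let $S'$ consist of the $m'=m-N$ examples that are not prototypes. We have $\varepsilon_{S'}\le(1+N/m')\,\varepsilon_S$ and $N/m'\le2/(3L)$. Therefore

$$\mathbb E\,\varepsilon_{S'}(\bar H)\le\varepsilon(f)+9R/\sqrt L+3R\,\mathbb E[h^{1/4}].\tag{17}$$

Condition on $J$ and on the prototypes. The triples $(x_i,y_i,(\xi_{ij})_{j\in J})$, for $i\notin J$, are then independent and distributed as a labeled query. We bound $\varepsilon(\bar H)-\varepsilon_{S'}(\bar H)$ uniformly over *all* offsets and coefficients.

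The loss of $\bar H$ equals

$$\int_0^{\ln(1+L)}1\{F(y\bar H)>u\}\,du.$$

For fixed $u$, the event inside is empty, or certain, or of the form $\{yH<t\}$ with $t$ depending only on $u$. We count the patterns of such events on $m'$ points. Recall that $r$ affine functions on $\mathbb R^p$ produce at most $(r+1)^p$ patterns of "$\ge0$" and "$<0$" [19, Ch. 13].

At each level, the lists are determined by $m'\binom N2$ comparisons that are affine in $N$ offsets. All levels together thus give at most $m^{3NL}$ systems of lists. Given the lists, $yH-t$ is affine in the $NL$ coefficients, which gives at most $m^{NL}$ patterns. The total is at most $m^{4NL}$.

For a class with at most $P$ patterns on $m'$ points, symmetrization and the finite-class lemma bound the expected one-sided uniform deviation by $2\sqrt{2\ln P/m'}$ [20, Sec. 3]. Here this is at most $8\sqrt{L^5\ln m/m}$. Integrating over $u$, adding (17) and taking the infimum over $f$ proves (15).

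For the stated $L$, we have $m\ge L^6\ge2L^5$ and $\ln(1+L)\le\frac13\ln m$. The last term of (15) is then at most $3/\sqrt L$. Since $L\ge\frac23(m/\ln^3m)^{1/6}$, inequality (16) follows. ∎

One choice of kernel covers many machines at once.

**Corollary 1.** *Let the observations lie on the unit sphere of a separable Hilbert space. Run BN³ with $\kappa(x,x')=1-\|x-x'\|/2$ and with $L$ as in (16). Then (16) holds against every linear machine of norm $R$, with $2R$ in place of $R$. For every $\beta>0$, it holds against every machine of norm $R$ for the Gaussian kernel $e^{-\beta\|x-x'\|^2/2}$, with $3(1+\beta)R$ in place of $R$. The expected error also converges to the Bayes error for every distribution.*

**Proof:** With $t=\langle x,x'\rangle$, we have $\kappa=1-\sqrt{(1-t)/2}=\sum_{p\ge0}\lambda_pt^p$, where

$$\lambda_0=1-\frac1{\sqrt2},\qquad\lambda_p=\frac{\binom{2p}p}{\sqrt2\,(2p-1)4^p}\quad(p\ge1).$$

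Thus $\kappa$ is a normalized kernel, with $\phi(x)=\bigoplus_p\sqrt{\lambda_p}\,x^{\otimes p}$. Also $\lambda_1>1/4$, which settles the linear case, and $\lambda_p\ge1/(6\max\{1,p\}^2)$.

The coefficients of the Gaussian kernel $e^{\beta(t-1)}$ are the Poisson probabilities $\pi_p$ of mean $\beta$. They satisfy $\max\{1,p\}^2\pi_p\le(1+\beta)^2$. Hence $\pi_p/\lambda_p\le6(1+\beta)^2$, which settles the Gaussian case.

Finally, polynomials in finitely many coordinates are kernel machines for $\kappa$, and they are dense in $L^1$ of any distribution on the sphere. So $\varepsilon_R^*$ decreases to the minimal logistic risk as $R\to\infty$. The last claim follows from (16) and the classification calibration of $F$ [21]. ∎

### 6.2. Distributions with a margin

Under a margin, it suffices to balance subsamples whose size does not depend on $m$. The standard combination of boosting by resampling [22] and sample compression [23] then gives a rate of order $1/m$, up to logarithms.

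**Theorem 4.** *Given $\gamma\in(0,1]$, there are $L=O(\gamma^{-2})$ and $m_0=O(\gamma^{-10}\ln^3(2/\gamma))$ with the following property. For every distribution with margin $\gamma$, a majority vote of $\lceil4\ln m\rceil$ outputs of BN³, each trained on $m_0$ resampled examples, has expected error $O(m_0\ln^2m/m)$.*

**Proof:** Take $R=4/\gamma$ and $L=\lceil(1200/\gamma)^2\rceil$. Choose $m_0=O(L^5\ln^3L)$ so that the last term of (15), at sample size $m_0$, is at most $0.02$. The error of $\operatorname{sign}\bar H$ is at most $\varepsilon(\bar H)/\ln2$. So on every distribution with margin $\gamma$, BN³ trained on $m_0$ examples has expected error at most $(e^{-4}+0.05)/\ln2<1/10$.

Start from uniform weights on $S$. In each of $T=\lceil4\ln m\rceil$ rounds, draw $m_0$ examples independently according to the weights, and let $G_t$ be the sign of the resulting output. Evaluate $G_t$ on $S$ with fresh tie-breaking variables, and multiply weight $i$ by $3^{-y_iG_t(x_i)}$.

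Every distribution on $S$ has margin $\gamma$. Each round therefore multiplies the total weight by at most $0.9/3+0.1\cdot3=0.6$ in conditional expectation. An example misclassified by the vote ends with weight at least $1/m$. The vote thus makes a training mistake with probability at most $m\cdot0.6^T\le1/m$.

Fix the internal random variables of the $T$ runs. The vote is then determined by a sequence of $Tm_0$ training examples. We may assume $m\ge2Tm_0$, since otherwise the claim is trivial. For each of the $m^{Tm_0}$ index sequences, the other examples and their tie-breaking variables are independent of the corresponding vote. The probability that some such vote is correct on $S$ but has error above $a$ is at most $m^{Tm_0}e^{-am/2}$. This equals $1/m$ for $a=2(Tm_0+1)\ln m/m$. ∎

## 7. LIMITS OF THE CONTENDERS

### 7.1. Boosting without balancing

In high dimension, the less dispersed of two classes can capture all nearest neighbors [24]. We adapt this effect to show that even slight hubness can erase the label from the lists. In this section $\phi$ is the identity.

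**Theorem 5.** *For all integers $K\ge2$ and $D\ge1$, there is a distribution on the unit sphere of $\mathbb R^{K+D+2}$, with margin $1/\sqrt{50K}$, such that:*

*(a) every classifier that sees the query only through its ranking of the $m$ training examples by distance has expected error at least $1/2-me^{-D/1250}$, with ties broken by index or at random;*

*(b) if $\sigma$ is small enough to affect only ties, ordinary lists have $\mathbb E\,h=O(1/K+1/\sqrt m)$.*

**Proof:** For $u\in\mathbb Z_{2K}$, define a unit vector $c_u\in\mathbb R^K$. Its coordinate $r\in\{0,\dots,K-1\}$ is $K^{-1/2}$ if $(r-u)\bmod2K<K$, and $-K^{-1/2}$ otherwise. Then $\langle c_u,c_{u'}\rangle=1-2\,\mathrm{dist}(u,u')/K$, where dist is the cyclic distance.

Draw $y$, $u$ and $\zeta\in\{\pm D^{-1/2}\}^D$ uniformly and independently. With $\tau=1/(2K)$, $p_+=(0.8,0.2)$ and $p_-=(0.4,-0.2)$, set

$$x=\big(\sqrt{1-\tau}\,c_u,\ \sqrt\tau\,x'\big),\qquad x'=\big(p_y,\ \sqrt{1-\|p_y\|^2}\,\zeta\big).$$

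The second coordinate of $x'$ gives the margin. Since $(1-\tau)\,2/K>2\tau$, examples are ranked first by cyclic distance, and then by $\langle x',x_j'\rangle$.

By Hoeffding's inequality, $|\langle\zeta,\zeta_j\rangle|<0.04$ for all $j$, except with probability at most $2me^{-D/1250}$. This event does not involve the query's label $y$. For both values of $y$, we have $\langle p_y,p_+-p_-\rangle\ge0.08$. So on this event, at equal cyclic distance, positive examples precede negative ones, and each class is ordered by $\langle\zeta,\zeta_j\rangle$. The ranking is then the same for both values of $y$, which proves (a).

Let $\omega$ be $1/K$ plus the largest difference between the empirical and uniform measures of an arc of $\mathbb Z_{2K}$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\,\omega=O(1/K+1/\sqrt m)$. For $0\le r\le K$, the fraction of examples within cyclic distance $r$ of any point is $r/K+O(\omega)$.

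Hence $A_l(i,j)$ equals 1 when $\mathrm{dist}(u_i,u_j)/K<\rho_l-O(\omega)$, and equals 0 when this ratio exceeds $\rho_l+O(\omega)$. The distance is symmetric, so $q_{lj}=\rho_l+O(\omega)$. This proves (b). ∎

**Comments on Theorem 5:** For $K=2$, the margin is $1/10$. On unsplit descriptors, the algorithms of [4, 5, 6] then need exponentially many examples in the dimension, whatever the loss, the subsample and the values of k. For any fixed target error, BN³ needs a number independent of the dimension. Letting $K$ grow, with $R=4\sqrt{50K}$, shows that the exponent $1/4$ in (15) cannot be raised above $1/2$.

### 7.2. Balancing without boosting

The last result is a form of the classical sensitivity of NN to irrelevant attributes [25]. It covers plain votes over balanced lists, for any deterministic choice of k.

**Theorem 6.** *Consider a rule that predicts the sign of $\sum_jW_jy_j$, where the weights $W_j\ge0$ sum to 1 and are computed without the labels. For every $D\ge2$, there is a distribution with margin $1/\sqrt{3(D+1)}$ on which its expected error is at least $0.07-me^{-D/200}$.*

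**Proof:** Let $x=(z,1)/\sqrt{D+1}$, with $z$ uniform on $\{\pm1\}^D$. Choose distinct coordinates $a,b$ at random, and let $y=\operatorname{sign}(z_a+z_b-1)$. Each choice has the stated margin, and the weights do not depend on it.

Except with probability at most $me^{-D/200}$, every training vector shares at most $0.3D$ positive coordinates with the query's vector $z$. On this event, the query and a given example are both positive with probability at most $0.09$ over $(a,b)$. A positive prediction requires weight at least $1/2$ on positive examples. By Markov's inequality, the query is positive and predicted positive with probability at most $0.18$.

The query is positive with probability $1/4$. The stated bound thus holds on average over $(a,b)$, and hence for some pair. ∎

## 8. CONCLUSION

With balanced lists at several values of k, Newton boosting of nearest neighbors approaches the logistic risk of any bounded-norm kernel machine at a polynomial rate, for every distribution and in every dimension. With ordinary lists the same holds up to a hubness term, and hubs can cause complete failure. The best exponents, the possibility of using a single k, and the experimental behavior of the method remain open.
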